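\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{Distributed Deterministic Hop-Bounded Shortest Cycles in Near Linear Rounds,
and a Separation from Hop-Bounded Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast every node of a network can learn the exact weight of the lightest cycle
through it that has at most $h$ edges. Running Bellman-Ford from all nodes takes $O(nh)$
rounds in the CONGEST model. We give deterministic algorithms that take $\tO(n)$ rounds for
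any $h$, in directed and undirected graphs with polynomially bounded non-negative integer
weights. In directed graphs, one execution handles all values of $h$.

No such improvement is possible for paths. For $k\le n/4$ and $2\le h\le n/4$, exact $h$-hop
distances from $k$ sources require $\Omega(kh)$ rounds, even with randomization. Under a hop
bound, all nodes shortest cycles (ANSC) is therefore unconditionally easier than all pairs
shortest paths, by a factor that reaches $\tilde{\Omega}(n)$.

More generally, suppose that each edge also has a length in $\{1,\dots,T\}$ and that $h$
bounds the total length. Our algorithms then take $\tO(nT)$ rounds. For $T\le n/8$ and
worst-case $h$, this is optimal up to polylogarithmic factors, even if only one node needs its
answer.

The main new tool is a quotient of the Bellman-Ford search, whose bridges tell genuine
undirected cycles apart from walks that retrace an edge.
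\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The minimum weight cycle problem (MWC) asks for the weight of the lightest cycle in a graph.
The all nodes shortest cycles problem (ANSC) asks for the weight of the lightest cycle through
each node. In the CONGEST model both reduce to all pairs shortest paths (APSP), and all three
problems have randomized complexity $\tilde\Theta(n)$~\cite{BN21,CKP17,MR22}.

Agarwal~\cite{A23} avoided APSP by means of a sequence of blocker sets, and obtained
deterministic $\tO(n)$ round algorithms for MWC and for directed ANSC. This put these problems
ahead of the $\tO(n^{4/3})$ bound for deterministic APSP~\cite{AR20}, a gap that \cite{A23}
calls temporary. For undirected ANSC, that paper remarks that its approach would still need
APSP.

The algorithms of~\cite{A23} are assembled from the values $\delta^h(s,t)$, the least weight
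of a path from $s$ to $t$ with at most $h$ hops. That paper also defines, but never computes,
the value $\delta^h(v)$, the least weight of a cycle through $v$ with at most $h$ hops. We ask
the following question.
\begin{quote}
\emph{What does it cost to compute all the values $\delta^h(v)$? Are they as expensive as the
distances $\delta^h(s,t)$ from which they are made?}
\end{quote}
We show that under a hop bound the gap between cycles and paths is permanent. We in fact
compute, for every edge $e$, the least weight $\delta^h(e)$ of a cycle through $e$ with at
most $h$ hops. In an undirected network, this gives each link the cost of its cheapest backup
route with fewer than $h$ hops.

\subsection{Our Results}

Table~\ref{tab:results} summarizes the results. Throughout, weights are non-negative integers
bounded by a polynomial in $n$, and $D$ is the hop diameter of the network.

\begin{table}[ht]
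\centering
\caption{Previous deterministic upper bounds known to us, and our bounds. Our upper bounds are
deterministic, and our lower bounds hold for randomized algorithms.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|l|c|l|}
\hline
\textbf{Problem} & \textbf{Previous Bound} & \textbf{This Paper}\\ \hline
Directed $h$-hop ANSC & $O(nh)$~\cite{B58} & $\tO(n)$, all $h$ at once\\ \hline
Directed/undirected $h$-hop MWC & $O(nh)$~\cite{B58} & $\tO(n)$, all $h$ at once\\ \hline
Undirected $h$-hop ANSC & $O(nh)$~\cite{B58} & $\tO(n)$, any given $h$\\ \hline
Undirected ANSC, no hop bound & $\tO(n^{4/3})$~\cite{AR20,MR22} & $\tO(n)$\\ \hline
ANSC with lengths up to $T\le n/8$ & $O(nh)$, $h\le nT$~\cite{B58}
 & $\tilde\Theta(nT)$, worst-case $h$\\ \hline
$h$-hop distances, $k\le n/4$ sources & $O(kh+D)$~\cite{B58}
 & $\Omega(kh)$, $2\le h\le n/4$\\ \hline
\end{tabular}
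\end{table}

\subsubsection{Directed Shortest Cycles}
In $\tO(n)$ rounds, every node learns $\delta^h(v)$ for all $h$ (Theorem~\ref{thm:directed}).
With randomization, this would follow by a routine adaptation of the sampling methods used
sequentially in~\cite{OSW18,VXXZ24}. Our contribution here is the deterministic algorithm.

\subsubsection{Undirected Shortest Cycles}
Our main result computes all values $\delta^h(e)$ and $\delta^h(v)$ of an undirected graph,
for any given $h$, in $\tO(n)$ rounds (Theorem~\ref{thm:undirected}). We know of no earlier
near linear bound for this problem, even a randomized one. The case $h=n$ gives undirected
ANSC, which was left open in~\cite{A23}, for the weights that we consider.

\subsubsection{Lower Bounds}
On networks of diameter three, Bellman-Ford is optimal up to a constant factor for exact
$h$-hop distances, in the range shown in Table~\ref{tab:results} (Theorem~\ref{thm:paths}). So
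$h$-hop APSP takes $\Theta(n^2)$ rounds for $h=\lfloor n/4\rfloor$. Up to a logarithmic factor,
the lower bound holds even for a version with a one-bit answer.

We present the algorithms for edges with lengths in $\{1,\dots,T\}$, such as delays. Hop bounds
are the case $T=1$. The algorithms take $\tO(nT)$ rounds, and Theorem~\ref{thm:cycles} gives an
$\Omega(nT/\log n)$ lower bound for ANSC and for directed MWC when $T\le n/8$.

\subsection{Our Framework for Computing Hop-Bounded Cycles}

We keep the three-step outline of~\cite{A23}.
\begin{enumerate}
\item Build blocker sets $Q_0,Q_1,\dots$ with $|Q_j|=\tO(n/2^j)$.
\item Run $O(2^jT)$ rounds of Bellman-Ford from each node of $Q_j$, and keep all intermediate
values.
\item Extract the cycle weights from these values.
\end{enumerate}
Steps 1 and 3 need new methods, because hop-bounded shortest paths from one source do not form
a tree in the graph. A node may be reached by a short heavy path and by a long light one, and
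both may have to be extended.

\subsubsection{Computing the Blocker Sets (Step 1)}
The algorithm of~\cite{AR20} works on trees, and it sends each leaf the list of nodes on its
path. For us, a single link can be reached by $h$ different prefixes from one source, so
sending these lists could take order $h^2$ rounds per source. We instead halve a candidate set
repeatedly, trying polylogarithmically many splits each time. To evaluate a split, we only
count the surviving nodes along each path.

\subsubsection{Computing the Cycle Weights (Step 3)}
In an undirected graph, a parity argument shows that some optimal cycle through each edge
consists of two Bellman-Ford paths from a blocker node and one more edge. However, two such
paths may separate, meet again, share some edges, and separate once more. The shared edges need
not lie on any cycle, so we cannot report the weight of such a walk to all of its edges.

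Fix a weight threshold. We identify two paths to the same node whenever they fit, together,
within both the threshold and the hop bound. We show that an edge lies on a cycle within these
bounds exactly when, for some blocker node, it has a copy that is not a bridge of the quotient
graph. We then show how to test a different threshold at every edge at no extra cost. This lets
all edges run a binary search together.

\subsection{Related Work}

\subsubsection{Hop-Bounded Paths}
Kociumaka and Polak~\cite{KP23} gave conditional lower bounds that match Bellman-Ford in the
sequential setting. Our gadgets share their idea of trading hops against weight along a path.
Vassilevska Williams, Xi, Xu and Zwick~\cite{VXXZ24} built an oracle of size $\tO(n^2)$ for all
hop-bounded distances. Blocker sets are due to King~\cite{K99}. Karczmarz and
Sankowski~\cite{KS21} built a sequence of them for hop-bounded paths, sequentially and in
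parallel, and used it to derandomize the shortest negative cycle algorithm of~\cite{OSW18}. Our
Lemma~\ref{lem:twopiece} is a variant of the decompositions in~\cite{A23,KS21,VXXZ24}.

In CONGEST, $(1+\epsilon)$-approximate $h$-hop distances from $k$ sources take
$\tO(h/\epsilon+k+D)$ rounds~\cite{N14}, so exactness is essential in Theorem~\ref{thm:paths}.
Censor-Hillel, Khoury and Paz~\cite{CKP17} proved an $\Omega(n)$ bound for APSP by forcing many
weights across one edge, and we count in the same way. They also showed that the usual
two-party reductions cannot give a superlinear bound for ordinary APSP.

\subsubsection{Shortest Cycles and Other Tools}
Manoharan and Ramachandran~\cite{MR22} proved $\Omega(n/\log n)$ lower bounds for MWC and ANSC.
The recent CONGEST results of~\cite{C26,CLM26} concern approximation without a hop constraint.
Lemma~\ref{lem:critical} extends the decompositions of Horton~\cite{H87} and of Roditty and
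Vassilevska Williams~\cite{RW11}, and their combination with blocker sets in~\cite{A23}, to two
criteria. Our halving step combines almost pairwise independence~\cite{NN93} with gradual
sampling, a known idea in derandomization~\cite{CRSW13,F23}. The quotient graph is in the spirit
of Stallings folding~\cite{S83}, and we find its bridges by Tarjan's test~\cite{T74}.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} sets up the model and the paths that we use, and
Section~\ref{sec:blocker} builds the blocker sets. Sections~\ref{sec:directed}
and~\ref{sec:undirected} treat directed and undirected cycles. Section~\ref{sec:lower} proves
the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{CONGEST Model}
The input is a directed or undirected graph $G=(V,E)$ on $n\ge 2$ nodes, without loops or
parallel edges. Its underlying undirected graph is connected and serves as the network. In each
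synchronous round, each link carries $O(1)$ words of $O(\log n)$ bits in each direction. Local
computation is free. Initially a node knows its unique ID and its incident edges.

Each edge $e$ has a \emph{weight} $w(e)\in\{0,\dots,W\}$ and a \emph{length}
$\tau(e)\in\{1,\dots,T\}$, where $W,T\le n^{O(1)}$.

\subsection{Notations}
For a walk $X$, the totals $w(X)$ and $\tau(X)$ count edges with multiplicity. In an undirected
graph, $X^{-1}$ is the reverse of $X$. A walk $X'$ \emph{dominates} $X$ if it has the same
endpoints, $w(X')\le w(X)$ and $\tau(X')\le\tau(X)$. Cycles are simple, and undirected cycles
have at least three edges.

Let $\delta^h(s,t)$ be the least weight of a walk from $s$ to $t$ of length at most $h$. Let
$\delta^h(e)$, $\delta^h(v)$ and $\delta^h(G)$ be the least weight of a cycle of length at most
$h$ through the edge $e$, through the node $v$, and anywhere in $G$, respectively. An empty
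minimum is $\infty$. We may assume $h\le nT$. Logarithms are to base two.

\subsection{Broadcasting Primitives}
We use two standard facts~\cite{P00}. Any $K$ words can be delivered to all nodes in $O(K+n)$
rounds. Also, $K$ network-wide sums or minima of one-word values can be computed and announced
in $O(K+n)$ rounds. So we may assume that all nodes know $n$, $W$, $T$ and the set of IDs.

\subsection{Canonical Paths}
Fix a source $q$. For $i\ge1$, the Bellman-Ford recurrence~\cite{B58} is
\[
\delta^i(q,y)=\min\Big\{\delta^{i-1}(q,y),\
\min_{xy\in E}\big(\delta^{i-\tau(xy)}(q,x)+w(xy)\big)\Big\}.
\]
Whenever $\delta^i(q,y)<\delta^{i-1}(q,y)$, we define a \emph{canonical path} $\pi(y,i)$ from
$q$ to $y$. The path $\pi(q,0)$ is trivial. For $i\ge1$, node $y$ fixes an edge $xy$ that
attains the minimum, and $\pi(y,i)$ is $\pi(x,i-\tau(xy))$ followed by $xy$. This shorter
canonical path exists, since otherwise $xy$ would give the same value for $i-1$.

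\begin{lemma}\label{lem:canonical}
The path $\pi(y,i)$ is simple, has length $i$ and has weight $\delta^i(q,y)$. Its prefixes are
canonical. Every walk from $q$ is dominated by a canonical path.
\end{lemma}
\begin{proof}
The claims on length, weight and prefixes follow by induction. If a node were repeated, removing
a closed subwalk would give $\delta^{i-1}(q,y)\le\delta^i(q,y)$. A walk $X$ from $q$ to $y$ is
dominated by $\pi(y,i)$, where $i$ is least such that $\delta^i(q,y)=\delta^{\tau(X)}(q,y)$.
\end{proof}

In a \emph{sweep} of depth $H$ from $q$, for $i=0,\dots,H$ in turn, each node $x$ sends its
neighbors $\delta^i(q,x)$ and $O(1)$ words about $\pi(x,i)$, if that path exists. This takes
$O(H)$ rounds. A sweep tells the last node of each canonical path of length at most $H$ any
attribute of $O(1)$ words that can be updated edge by edge. Examples are the weight, the last
edge, the largest label on an edge, and the number of marked nodes among the first $\ell$ nodes.

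\section{Computing a Sequence of Blocker Sets}\label{sec:blocker}

Let $J=\lceil\log n\rceil$ and $h_j=2^jT$, so that $h_J\ge nT$.

\begin{definition}\label{def:blocker}
A \emph{blocker sequence} consists of sets $Q_0=V,Q_1,\dots,Q_J\subseteq V$ such that, for each
$j<J$, every canonical path from a node of $Q_j$ with length in $(h_j-T,h_j]$ contains a node of
$Q_{j+1}$.
\end{definition}

Fix $j<J$ and let $\ell=2^j<n$. There are at most $n^2T$ paths that $Q_{j+1}$ must meet, and
each has at least $\ell$ edges. Let $\mathcal A$ be the multiset that contains, for each of
these paths, the set of its first $\ell$ nodes.

Put $\varepsilon=1/(32\log n)$. We use a list $\Sigma$ of $O(\log^3n)$ functions
$\sigma:V\to\{-1,1\}$ such that, for uniform $\sigma\in\Sigma$,
\[
\mathbb E[\sigma(v)]=0\quad\text{for all }v,\qquad
\mathbb E[\sigma(u)\sigma(v)]\le\varepsilon\quad\text{for all }u\ne v.
\]
By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}\log n)$ random functions
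together with their negations have these properties with positive probability. Every node finds
the same list by local exhaustive search.

For sets $V=R_0\supseteq R_1\supseteq\cdots$, define
\[
Y_r(A)=\frac{2^r|A\cap R_r|}{|A|},\qquad
\Phi_r=(Y_r(V)-1)^2+\frac1{|\mathcal A|}\sum_{A\in\mathcal A}(Y_r(A)-1)^2 .
\]
Thus $\Phi_r$ measures how far $R_r$ is from containing a $2^{-r}$ fraction of each set.
Algorithm~\ref{alg:blocker} keeps it small.

\begin{algorithm}[ht]
\caption{Computing a blocker sequence}\label{alg:blocker}
\begin{algorithmic}[1]
\State $Q_0\gets V$
\For{$j=0,\dots,J-1$}
 \State Sweep to depth $h_j$ from each node of $Q_j$. This defines $\mathcal A$.
 \State $Q_{j+1}\gets\emptyset$; \ $\rho\gets\max\{0,j-5\}$
 \While{$\mathcal A\neq\emptyset$}
  \State $R_0\gets V$
  \For{$r=0,\dots,\rho-1$}
   \State $R_{r+1}\gets\{v\in R_r:\sigma(v)=1\}$, for the first $\sigma\in\Sigma$
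          that minimizes $\Phi_{r+1}$
  \EndFor
  \State Add $R_\rho$ to $Q_{j+1}$, and delete from $\mathcal A$ the sets that meet $R_\rho$.
 \EndWhile
 \State Broadcast the IDs of the nodes in $Q_{j+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halving}
In each iteration of the while loop, $|R_\rho|\le64n/\ell$, and $R_\rho$ meets at least half of
the sets in $\mathcal A$.
\end{lemma}
\begin{proof}
Let $A$ be $V$ or a member of $\mathcal A$, and write $S=A\cap R_r$ and $Y=Y_r(A)$. For uniform
$\sigma\in\Sigma$, the difference
\[
Y_{r+1}(A)-Y=\frac{2^r}{|A|}\sum_{v\in S}\sigma(v)
\]
has mean zero. Its second moment is at most
\[
\frac{4^r}{|A|^2}\big(|S|+\varepsilon|S|^2\big)
\le\frac{2^r}{\ell}Y+\varepsilon Y^2
\le2\Big(\frac{2^r}{\ell}+\varepsilon\Big)\big(1+(Y-1)^2\big),
\]
because both $Y$ and $Y^2$ are at most $2+2(Y-1)^2$. The best $\sigma$ is no worse than the
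average, so
\[
2+\Phi_{r+1}\le(2+\Phi_r)\big(1+2(2^r/\ell+\varepsilon)\big).
\]
Now $\Phi_0=0$, $\sum_{r<\rho}2^r/\ell\le1/32$ and $\rho\varepsilon\le1/32$. Hence
$\Phi_\rho\le2\exp(1/8)-2<1/2$.

A set $A$ that misses $R_\rho$ has $(Y_\rho(A)-1)^2=1$, so fewer than half of the sets are
missed. Also $Y_\rho(V)<2$, so $|R_\rho|<2n/2^\rho\le64n/\ell$.
\end{proof}

\begin{lemma}\label{lem:blocker}
Algorithm~\ref{alg:blocker} computes a blocker sequence with $|Q_j|\,h_j=O(nT\log n)$ for all
$j$, deterministically in $O(nT\log^7n)$ rounds.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:halving}, the while loop runs $O(\log(n^2T))=O(\log n)$ times. So
$|Q_{j+1}|=O(n\log n/2^j)$, and $Q_{j+1}$ meets every required path.

Each set $A\in\mathcal A$ is handled by the last node of its path. For a given $\sigma$, one
sweep from each node of $Q_j$ supplies all the numbers $|A\cap R_{r+1}|$. The value $\Phi_{r+1}$
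is then determined by three sums of integers: $|\mathcal A|$, $|R_{r+1}|$ and
$\sum_A(2^{r+1}|A\cap R_{r+1}|-\ell)^2$. So one evaluation costs $O(|Q_j|h_j+n)=O(nT\log n)$
rounds. Deleting the sets that meet $R_\rho$ costs the same. Each of the three nested loops has
$O(\log n)$ iterations, and $|\Sigma|=O(\log^3n)$.
\end{proof}

A single blocker sequence serves all length bounds.

\begin{lemma}\label{lem:twopiece}
For all $s,t\in V$ and all $h$,
\[
\delta^h(s,t)=\min\big\{\delta^a(s,q)+\delta^b(q,t):\
0\le j\le J,\ q\in Q_j,\ 0\le a,b\le h_j,\ a+b\le h\big\}.
\]
\end{lemma}
\begin{proof}
Every term is at least $\delta^h(s,t)$, so we may assume that this value is finite. Among the
walks from $s$ to $t$ of length at most $h$ and weight $\delta^h(s,t)$, call those of least
length \emph{optimal}. They are simple, so their length is less than $h_J$.

Let $j$ be largest such that some optimal walk splits as $P_1P_2$ at a node $q\in Q_j$ with
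$\tau(P_1)<h_j$. The index $j=0$ qualifies, with $q=s$. If $\tau(P_2)\le h_j$, we take
$a=\tau(P_1)$ and $b=\tau(P_2)$.

Otherwise $j<J$. Let $A$ be the longest prefix of $P_2$ of length at most $h_j$, so that
$\tau(A)>h_j-T$. Replace $A$ by a canonical path $A'$ that dominates it. The result is again
optimal, and hence $\tau(A')=\tau(A)$. So $A'$ contains a node of $Q_{j+1}$, and the new walk
reaches it at length less than $2h_j=h_{j+1}$. This contradicts the choice of $j$.
\end{proof}

\section{Directed Shortest Cycles}\label{sec:directed}

In a directed graph, a cycle through an edge $e=uv$ consists of $e$ and a path from $v$ to $u$.
Therefore
\begin{equation}\label{eq:directed}
\delta^h(e)=w(e)+\delta^{h-\tau(e)}(v,u).
\end{equation}
Lemma~\ref{lem:twopiece} expresses the last term through one table held by $v$ and one held by
$u$. These nodes are adjacent, so they can exchange their entire tables.

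\begin{algorithm}[ht]
\caption{Computing directed shortest cycles for all length bounds}\label{alg:directed}
\begin{algorithmic}[1]
\State Compute a blocker sequence with Algorithm~\ref{alg:blocker}.
\For{each $j$ and each $q\in Q_j$}
 \State Sweep to depth $h_j$ from $q$, in $G$ and in the reverse of $G$.
 \State Each node $v$ sends its neighbors $\delta^i(q,v)$ and $\delta^i(v,q)$ for
        $0\le i\le h_j$.
\EndFor
\State Evaluate \eqref{eq:directed} locally for all $h$, using Lemma~\ref{lem:twopiece}.
\State Each node $v$ takes $\delta^h(v)$ to be the minimum of $\delta^h(e)$ over its edges.
\State Compute $\delta^h(G)=\min_v\delta^h(v)$ for all $h\le nT$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:directed} is correct by \eqref{eq:directed} and Lemma~\ref{lem:twopiece}. Its
loop takes $O(\sum_j|Q_j|h_j)=O(nT\log^2n)$ rounds, and its last step takes $O(nT)$ rounds. With
Lemma~\ref{lem:blocker}, this proves the following.

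\begin{theorem}\label{thm:directed}
Let $G$ be a directed graph with weights in $\{0,\dots,W\}$ and lengths in $\{1,\dots,T\}$,
where $W,T\le n^{O(1)}$. All values $\delta^h(e)$, $\delta^h(v)$ and $\delta^h(G)$, for all $h$
at once, can be computed deterministically in $\tO(nT)$ rounds. For hop bounds, this is $\tO(n)$
rounds.
\end{theorem}

\section{Undirected Shortest Cycles}\label{sec:undirected}

Equation~\eqref{eq:directed} fails in undirected graphs, since the return path may use $e$
itself. We work with parity instead.

\begin{lemma}\label{lem:parity}
If a closed walk $X$ traverses $e$ an odd number of times, then some cycle $C$ through $e$ has
$w(C)\le w(X)$ and $\tau(C)\le\tau(X)$. Moreover, $\tau(C)<\tau(X)$ unless $X$ is the cycle $C$.
\end{lemma}
\begin{proof}
The edges that $X$ traverses an odd number of times form a subgraph with even degrees. This
subgraph is an edge-disjoint union of cycles, one of which contains $e$. Lengths are positive,
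so $\tau(C)=\tau(X)$ only if $X$ traverses each edge of $C$ once and no other edge.
\end{proof}

Fix $h$ and an edge $e$ with $\mu=\delta^h(e)<\infty$. Let $L\le h$ be the least length of a
cycle through $e$ of weight $\mu$. Call a cycle through $e$ \emph{optimal} if it has weight
$\mu$ and length $L$. Lemma~\ref{lem:parity} implies:
\begin{itemize}
\item[$(*)$] A closed walk of weight at most $\mu$ and length at most $L$ that traverses $e$ an
odd number of times is an optimal cycle.
\end{itemize}

\begin{lemma}[Critical edge under a length bound]\label{lem:critical}
There are an index $j$ with $L\le2h_j$, a node $q\in Q_j$, an edge $xy$, and canonical paths $P$
from $q$ to $x$ and $P'$ from $q$ to $y$, such that $P\cdot xy\cdot P'^{-1}$ is an optimal cycle
through $e$.
\end{lemma}
\begin{proof}
Let $j$ be largest such that some optimal cycle $C$ contains a node $q\in Q_j$.

Suppose that $L>2h_j$. Then $j<J$, because $L\le nT$. In each direction from $q$, take the
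longest arc of $C$ of length at most $h_j$. These two arcs are edge-disjoint, and each has
length greater than $h_j-T$. Let $A$ be the lighter one, so that $w(A)\le\mu/2$, and let $A'$ be
a canonical path that dominates $A$.

The closed walk $AA'^{-1}$ has weight at most $\mu$ and length less than $L$. By $(*)$, it
traverses $e$ an even number of times. Replacing $A$ by $A'$ in $C$ therefore gives a closed
walk that traverses $e$ an odd number of times. By $(*)$ this is an optimal cycle, and so
$\tau(A')=\tau(A)$. But then $A'$ contains a node of $Q_{j+1}$, contrary to the choice of $j$.
Hence $L\le2h_j$.

Now write $C=x_0,e_1,x_1,\dots,e_k,x_k$ with $x_0=x_k=q$. Let $A_i$ and $B_i$ be canonical paths
from $q$ to $x_i$ that dominate the arcs $x_0,\dots,x_i$ and $x_k,\dots,x_i$, respectively. The
paths $A_0$ and $B_k$ are trivial. Consider the closed walks
\[
A_{i-1}\,e_i\,B_i^{-1}\quad(1\le i\le k)
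\qquad\text{and}\qquad
A_iB_i^{-1}\quad(1\le i<k).
\]
Each has weight at most $\mu$ and length at most $L$. In this list, each $A_i$ and each $B_i$
with $0<i<k$ occurs twice, and each $e_i$ occurs once in addition. So one of the walks traverses
$e$ an odd number of times, and by $(*)$ it is an optimal cycle. A walk of the first kind has
the required form. For a walk of the second kind, take $xy$ to be the last edge of $A_i$.
\end{proof}

This already suffices for the global minimum.

\begin{lemma}\label{lem:mwc}
Given the blocker sequence, the values $\delta^h(G)$ for all $h$ can be computed in
$O(nT\log^2n)$ rounds.
\end{lemma}
\begin{proof}
For each $j$, sweep to depth $2h_j$ from each $q\in Q_j$, announcing the weight and the last
edge of every canonical path. The endpoints of an edge $xy$ consider all resulting closed walks
$P\cdot xy\cdot P'^{-1}$ in which neither $P$ nor $P'$ ends with that edge. The paths are
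simple, so such a walk traverses $xy$ exactly once. By Lemmas~\ref{lem:parity}
and~\ref{lem:critical}, the least weight of such a walk of length at most $h$ is $\delta^h(G)$.
It remains to compute $nT$ network-wide minima.
\end{proof}

\subsection{The Folded Graph}

The last proof certifies only the edge $xy$ of each closed walk. We now certify the other edges
too. Fix a source $q$ and a length bound $g\ge1$.

A \emph{probe} is the trivial walk at $q$, or a walk $P\cdot xy$ of length at most $g$, where
$P$ is a canonical path from $q$ to $x$ and $xy$ is not the last edge of $P$. By
Lemma~\ref{lem:canonical}, probes have the following properties.
\begin{itemize}
\item Every canonical path of length at most $g$ is a probe, and so is every prefix of a probe.
\item No probe traverses an edge twice.
\item For each length $i$, at most one probe of length $i$ ends with a given step from $x$ to
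$y$.
\end{itemize}

\begin{definition}
Two probes $X,X'$ are \emph{$\theta$-close} if they end at the same node,
$w(X)+w(X')\le\theta$ and $\tau(X)+\tau(X')\le g$. Let $\mathcal X$ be a prefix-closed set of
probes, and let $[X]$ be the class of $X$ under the equivalence relation on $\mathcal X$
generated by $\theta$-closeness. The \emph{folded graph} $K(\mathcal X,\theta)$ is the simple
graph on these classes that has the edge $\{[P],[P\cdot xy]\}$ for each
$P\cdot xy\in\mathcal X$.
\end{definition}

A class \emph{lies over} the node at which its members end, and the edge $\{[P],[P\cdot xy]\}$
lies over $xy$. The classes of the prefixes of a probe form a walk in the folded graph, called
its \emph{trace}.

\begin{lemma}\label{lem:sound}
If an edge $f$ of $K(\mathcal X,\theta)$ lies over $e$ and is not a bridge, then
$\delta^g(e)\le\theta$.
\end{lemma}
\begin{proof}
Let $\chi(X)\in\{0,1\}$ be the number of times the trace of $X$ traverses $f$. Suppose that
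$\chi$ is constant on each class. Then it colors the vertices of the folded graph, and $f$ is
the only edge whose ends have different colors. This would make $f$ a bridge. So there are
$\theta$-close probes $X,X'\in\mathcal X$ with $\chi(X)=1$ and $\chi(X')=0$.

The probe $X$ traverses $e=uv$. Suppose that $X'$ also traverses $e$, in either direction. The
prefixes of $X$ and $X'$ that stop at the $u$-end of these traversals are $\theta$-close, since
weights and lengths are non-negative. The same holds at the $v$-end. So both traces use the same
edge over $e$, which contradicts $\chi(X')=0$.

Thus $XX'^{-1}$ traverses $e$ exactly once. It has weight at most $\theta$ and length at most
$g$, and Lemma~\ref{lem:parity} applies.
\end{proof}

Now let each edge $e$ have its own one-word threshold $\theta(e)\ge0$, known to its endpoints.
Let $M(X)$ be the largest threshold on a probe $X$, with $M(X)=-\infty$ for the trivial probe.
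For each value $\theta$ that occurs as a threshold, put
\[
K_\theta=K(\{X:M(X)\le\theta\},\theta).
\]
There may be $|E|$ different graphs $K_\theta$. The next lemma handles all of them for the price
of a constant number of sweeps.

\begin{lemma}\label{lem:test}
In $O(g)$ rounds, the endpoints of every edge $e$ can learn whether some edge of $K_{\theta(e)}$
over $e$ is not a bridge.
\end{lemma}
\begin{proof}
\emph{Merging the graphs.}
Call a class of $K_\theta$ \emph{old} if it contains a probe with $M<\theta$, and \emph{new}
otherwise. The traces of the probes with $M<\theta$ form a connected subgraph of $K_\theta$. Its
vertices are exactly the old classes, and it has no edge over an edge of threshold $\theta$. So
identifying all old classes, while keeping loops and parallel edges, does not change whether an
edge over an edge of threshold $\theta$ is a bridge.

After this identification, keep only the edges of $K_\theta$ that come from the last step of a
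probe with $M=\theta$. All discarded edges are loops over edges of smaller threshold. Finally,
glue the graphs for all $\theta$ at their identified vertex, which we call $o$. Neither step
affects bridges. It thus suffices to find the bridges of the resulting multigraph $F$. Each
nontrivial probe $X$ gives just one edge of $F$, which belongs to $K_{M(X)}$.

\emph{Building $F$.}
After one sweep of depth $g$, each node $y$ knows the length, weight and $M$-value of all probes
that end at $y$. It can therefore compute and number the classes over $y$ in any $K_\theta$, and
tell which are old. Node $y$ simulates the new classes over it. No node needs to simulate $o$.

For each probe $X=P\cdot xy$, the nodes $x$ and $y$ exchange the numbers of $[P]$ and $[X]$ in
$K_{M(X)}$, and whether these classes are old. At most $2g$ probes end with a given link, so
this takes $O(g)$ rounds. Both endpoints of a link then know all edges of $F$ over it, and they
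recognize when several probes give the same edge.

\emph{A spanning tree.}
Each new class chooses a member $X=P\cdot xy$ of least length. Its \emph{time} is $\tau(X)$, and
its parent edge is $\{[P],[X]\}$. The parent is $o$ or a new class of time at most
$\tau(P)<\tau(X)$. So the parent edges form a spanning tree of $F$ rooted at $o$.

A probe $X$ can belong to a new class only in $K_{M(X)}$, so distinct new classes choose
distinct probes. Hence, for each time $i$, each link carries at most two parent edges of classes
of time $i$. By handling the classes in order of time, we can pass $O(1)$ words down all tree
edges not incident to $o$ in $O(g)$ rounds. The reverse order gives an upward pass.

\emph{Finding the bridges.}
We apply Tarjan's test~\cite{T74}. An upward pass computes subtree sizes. A downward pass then
numbers each subtree hanging from $o$ in preorder. A class is labeled by the name of the top
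class of this subtree, followed by its own preorder number. The vertex $o$ has a fixed label
smaller than all others. In lexicographic order, the labels of the descendants of a class $c$,
including $c$, form an interval that $c$ knows.

Labels are exchanged across all non-tree edges, in $O(g)$ rounds. A last upward pass finds, for
each $c$, the least and greatest labels that are joined to a descendant of $c$ by a non-tree
edge. The parent edge of $c$ is a bridge exactly when no such label lies outside the interval of
$c$. Non-tree edges, including loops, are not bridges.
\end{proof}

\subsection{Computing the Cycle Weights}

Let $B=\lceil\log(nW+2)\rceil$. Put $d(e)=\delta^h(e)$ if this value is finite, and
$d(e)=2^B-1>nW$ otherwise. Algorithm~\ref{alg:undirected} finds the bits of all the numbers
$d(e)$, starting with the most significant.

\begin{algorithm}[ht]
\caption{Computing undirected shortest cycles for a length bound $h$}\label{alg:undirected}
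\begin{algorithmic}[1]
\State Compute a blocker sequence with Algorithm~\ref{alg:blocker}.
\State $\lambda(e)\gets0$ for every edge $e$
\For{$b=B-1,\dots,0$}
 \State $\theta(e)\gets\lambda(e)+2^b-1$ for every edge $e$; unmark all edges.
 \For{each $j$ and each $q\in Q_j$}
  \State Run the test of Lemma~\ref{lem:test} with source $q$ and $g=\min\{h,2h_j\}$.
  \State Mark $e$ if some edge of $K_{\theta(e)}$ over $e$ is not a bridge.
 \EndFor
 \State $\lambda(e)\gets\lambda(e)+2^b$ for every unmarked edge $e$
\EndFor
\State Output $\delta^h(e)=\lambda(e)$ if $\lambda(e)\le nW$, and $\delta^h(e)=\infty$ otherwise.
\State Each node $v$ takes $\delta^h(v)$ to be the minimum of $\delta^h(e)$ over its edges.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:undirected} ends with $\lambda(e)=d(e)$ for every edge $e$.
\end{lemma}
\begin{proof}
We show by induction that, when iteration $b$ starts, $\lambda(e)$ is $d(e)$ with its lowest
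$b+1$ bits cleared. This holds for $b=B-1$. Assume it for $b$. Then
\begin{equation}\label{eq:monotone}
d(e')\le d(e)\quad\Longrightarrow\quad\theta(e')\le\theta(e).
\end{equation}
Also $\theta(e)<2^B-1$, so bit $b$ of $d(e)$ is zero exactly when $\delta^h(e)\le\theta(e)$. We
must show that $e$ is marked exactly in this case.

If $e$ is marked, then Lemma~\ref{lem:sound} gives $\delta^h(e)\le\delta^g(e)\le\theta(e)$.

Conversely, suppose that $\delta^h(e)\le\theta$, where $\theta=\theta(e)$. Take $j$, $q$ and the
optimal cycle $C=P\cdot xy\cdot P'^{-1}$ from Lemma~\ref{lem:critical}. Its length is at most
$g=\min\{h,2h_j\}$. The cycle $C$ shows that each of its edges $e'$ has $d(e')\le d(e)$, and so
$\theta(e')\le\theta$ by~\eqref{eq:monotone}.

Thus $P\cdot xy$ and $P'$ are probes with $M\le\theta$, and they are $\theta$-close. Their
traces form a closed walk in $K_\theta$ that lies over $C$. The nodes of $C$ are distinct, so
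this closed walk is a cycle. Its edge over $e$ is therefore not a bridge, and $e$ is marked.
\end{proof}

\begin{lemma}\label{lem:rounds}
Algorithm~\ref{alg:undirected} takes $\tO(nT)$ rounds.
\end{lemma}
\begin{proof}
The first step is covered by Lemma~\ref{lem:blocker}. By Lemma~\ref{lem:test}, the loops take
$O(B\sum_j|Q_j|h_j)=O(nT\log^3n)$ rounds. The other steps are local.
\end{proof}

Combining Lemmas~\ref{lem:mwc}, \ref{lem:correct} and~\ref{lem:rounds} gives our main result.

\begin{theorem}\label{thm:undirected}
Let $G$ be an undirected graph with weights in $\{0,\dots,W\}$ and lengths in $\{1,\dots,T\}$,
where $W,T\le n^{O(1)}$. For any given $h$, all values $\delta^h(e)$ and $\delta^h(v)$ can be
computed deterministically in $\tO(nT)$ rounds. Within the same bound, $\delta^h(G)$ can be
computed for all $h$ at once. For hop bounds, this is $\tO(n)$ rounds.
\end{theorem}

Taking $T=1$ and $h=n$ gives the following.

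\begin{corollary}
Undirected ANSC with polynomially bounded non-negative integer weights can be solved
deterministically in $\tO(n)$ rounds.
\end{corollary}

Only the binary search uses integer weights. Theorem~\ref{thm:directed} and Lemma~\ref{lem:mwc}
just add and compare weights. They therefore also hold for non-negative real weights in the
model of~\cite{A23}, where a message may carry $O(1)$ distances. We do not know whether the
undirected values $\delta^h(v)$ can be found for all $h$ at once in $\tO(nT)$ rounds.

\section{Lower Bounds}\label{sec:lower}

The bounds in this section hold for randomized algorithms whose entire output is correct with
probability at least $2/3$. We use the following fact~\cite{KS92}. If Alice has
$X\in\{0,1\}^K$ and Bob has $Y\in\{0,1\}^K$, then deciding whether $X_\alpha=Y_\alpha=1$ for
some $\alpha$ requires $\Omega(K)$ bits of communication, even with shared randomness. If each
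player knows one side of a network, and $O(1)$ edges join the sides, then the players can
simulate $R$ rounds with $O(R\log n)$ bits.

We describe directed graphs. The proofs also cover the undirected graphs obtained by ignoring
the directions.

\begin{theorem}\label{thm:paths}
Let $T=1$, $k\ge1$, $h\ge2$ and $n\ge2k+2h$. The following hold on directed and on undirected
$n$-node graphs with $D\le3$ and weights $O(n^2)$.
\begin{enumerate}
\item[(a)] Computing $\delta^h(s,t)$ at every node $t$, for each of $k$ given sources $s$,
requires $\Omega(kh)$ rounds.
\item[(b)] Given $k$ pairs $(s_p,t_p)$ and a number $\Delta$, deciding whether
$\delta^{h+1}(s_p,t_p)\le\Delta$ for some $p$ requires $\Omega(kh/\log n)$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $r=h-1$. Take a path $a_r\to\dots\to a_1\to b_1\to\dots\to b_r$ with edges of weight
zero. For $1\le p\le k$ and $1\le j\le r$, add a \emph{data edge} $s_p\to a_j$ of weight
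\[
w_{p,j}=(3r-j)n+x_{p,j},\qquad x_{p,j}\in\{0,\dots,n-1\}.
\]
These weights lie in $[2rn,3rn)$ and strictly decrease with $j$.

Bob's side consists of the nodes $b_i$. Alice's side consists of all other nodes, including any
that are added to reach $n$ nodes. Join $a_1$ to every non-neighbor on Alice's side, and $b_1$
to every non-neighbor on Bob's side, by a \emph{heavy edge} of weight $6rn$. Then $D\le3$, and
$a_1b_1$ is the only edge between the sides.

A simple path from $s_p$ to $b_i$ of weight less than $3rn$ uses one data edge and no heavy
edge. So it has the form $s_p,a_j,\dots,a_1,b_1,\dots,b_i$, and it has $i+j$ hops. Consequently
\[
\delta^h(s_p,b_{h-j})=\min_{j'\le j}w_{p,j'}=w_{p,j}.
\]
The outputs on Bob's side thus reveal all the numbers $x_{p,j}$.

Fix the random bits so that the algorithm is correct on at least $2/3$ of the $n^{kr}$ inputs.
The outputs on Bob's side are then determined by the messages from $a_1$ to $b_1$. An algorithm
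with $R$ rounds therefore has $2^{O(R\log n)}\ge\frac23n^{kr}$, and so $R=\Omega(kh)$.

(b) Let $X,Y\in\{0,1\}^{k\times r}$, and set $x_{p,j}=1-X_{p,j}$. Add nodes $t_1,\dots,t_k$ to
Bob's side, with data edges $b_i\to t_p$ of weight $(3r-i)n+1-Y_{p,h-i}$. Put
$\Delta=(6r-h)n$.

A simple path from $s_p$ to $t_p$ of weight at most $\Delta$ uses no heavy edge and at most two
data edges. So it has the form $s_p,a_j,\dots,a_1,b_1,\dots,b_i,t_p$. Such a path has $i+j+1$
hops and weight
\[
(6r-i-j)n+(1-X_{p,j})+(1-Y_{p,h-i}).
\]
It has at most $h+1$ hops and weight at most $\Delta$ exactly when $i+j=h$ and
$X_{p,j}=Y_{p,j}=1$. Hence $R\log n=\Omega(kr)$.
\end{proof}

\begin{corollary}
For $2\le h\le n/4$ and polynomially bounded non-negative integer weights, exact $h$-hop APSP
has round complexity $\Theta(nh)$, while $h$-hop ANSC and MWC take $\tO(n)$ rounds.
\end{corollary}

The pairs in part (b) are at distance three in the network. This cannot be reduced to two: after
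the $\tO(n)$ rounds of Algorithm~\ref{alg:directed}, every node can evaluate
Lemma~\ref{lem:twopiece} for any two nodes in its closed neighborhood.

Finally, we show that the factor $T$ in our upper bounds is needed.

\begin{theorem}\label{thm:cycles}
Let $1\le T\le n/8$. There is a bound $h=\Theta(nT)$ such that computing $\delta^h(z)$ for one
given node $z$ requires $\Omega(nT/\log n)$ rounds. This holds on directed and on undirected
$n$-node graphs with $D\le4$, lengths in $\{1,\dots,T\}$ and weights $O(nT)$. On directed
graphs, the same bound holds for computing $\delta^h(G)$.
\end{theorem}
\begin{proof}
Assume $n\ge12$, and let $N=\lfloor n/4\rfloor$ and $K=NT$. Let $X,Y\in\{0,1\}^K$.

Alice has nodes $a$, $u_1,\dots,u_T$ and $v_1,\dots,v_N$. She has edges $a\to u_i$ of length $i$
and edges $v_j\to v_{j-1}$ of length $T$, all of weight zero. For all $i$ and $j$, she has a
data edge $u_i\to v_j$ of length one, with \emph{index} $\alpha=i+(j-1)T$ and weight
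$3K-\alpha+(1-X_\alpha)$. Each index in $\{1,\dots,K\}$ occurs once.

Bob has a copy of this graph on nodes $a',u_i',v_j'$, with all edges reversed. His data edge of
index $\beta$ has weight $3K-\beta+(1-Y_{K+1-\beta})$.

Add a node $z$ to Alice's side, and add the edges $z\to a$, $v_1\to v_1'$ and $a'\to z$, each of
length one and weight zero. This uses $2(T+N)+3\le n$ nodes, and Alice takes the remaining ones.
Join each of $a$ and $a'$ to all non-neighbors on its own side, by heavy edges of length one and
weight $6K$. Then $D\le4$, and two edges join the sides.

Consider a cycle through $z$ of weight at most $5K-1$. It uses no heavy edge, and it uses at
most two data edges because each weighs at least $2K$. It must use $v_1v_1'$, and so it uses
exactly one data edge on each side. If their indices are $\alpha$ and $\beta$, the cycle has
length $\alpha+\beta+5$ and weight
\[
6K-\alpha-\beta+(1-X_\alpha)+(1-Y_{K+1-\beta}).
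\]
Conversely, every pair $(\alpha,\beta)$ gives a cycle through $z$ with this length and weight.

Put $h=K+6$. Such a cycle has length at most $h$ and weight at most $5K-1$ exactly when
$\alpha+\beta=K+1$ and $X_\alpha=Y_\alpha=1$. So $\delta^h(z)\le5K-1$ exactly when $X$ and $Y$
intersect, which gives the bound $\Omega(K/\log n)$. In the directed graph, every cycle without
a heavy edge passes through $z$, so the same criterion holds for $\delta^h(G)$.
\end{proof}

Theorem~\ref{thm:cycles} does not cover $\delta^h(G)$ in undirected graphs. There our upper
bound is optimal up to polylogarithmic factors for $T=1$, by~\cite{MR22}. We leave open the
right dependence on large $T$.

\begin{thebibliography}{99}

\bibitem{A23} U.~Agarwal. Distributed deterministic exact minimum weight cycle and multi source
shortest paths in near linear rounds in CONGEST model. arXiv:2310.00782, 2023.

\bibitem{AR20} U.~Agarwal and V.~Ramachandran. Faster deterministic all pairs shortest paths in
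Congest model. In \emph{SPAA}, 2020.

\bibitem{B58} R.~Bellman. On a routing problem. \emph{Quarterly of Applied Mathematics},
16(1):87--90, 1958.

\bibitem{BN21} A.~Bernstein and D.~Nanongkai. Distributed exact weighted all-pairs shortest
paths in near-linear time. In \emph{STOC}, 2019.

\bibitem{CRSW13} L.~E. Celis, O.~Reingold, G.~Segev, and U.~Wieder. Balls and bins: smaller hash
families and faster evaluation. \emph{SIAM Journal on Computing}, 42(3), 2013.

\bibitem{CKP17} K.~Censor-Hillel, S.~Khoury, and A.~Paz. Quadratic and near-quadratic lower
bounds for the CONGEST model. In \emph{DISC}, 2017.

\bibitem{C26} Y.-J. Chang, Y.~Chen, D.~Dey, Y.~Jiang, G.~Mishra, H.~T. Nguyen, and M.~Yang. The
complexity of distributed minimum weight cycle approximation. arXiv:2603.25368, 2026.

\bibitem{CLM26} S.~Chechik, G.~Lifshitz, and D.~Mukhtar. Girth approximations in the CONGEST
model. arXiv:2603.27601, 2026.

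\bibitem{F23} S.~Faour, M.~Ghaffari, C.~Grunau, F.~Kuhn, and V.~Rozho\v{n}. Local distributed
rounding: generalized to MIS, matching, set cover, and beyond. In \emph{SODA}, 2023.

\bibitem{H87} J.~D. Horton. A polynomial-time algorithm to find the shortest cycle basis of a
graph. \emph{SIAM Journal on Computing}, 16(2), 1987.

\bibitem{KS92} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity
of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5(4), 1992.

\bibitem{KS21} A.~Karczmarz and P.~Sankowski. A deterministic parallel APSP algorithm and its
applications. In \emph{SODA}, 2021.

\bibitem{K99} V.~King. Fully dynamic algorithms for maintaining all-pairs shortest paths and
transitive closure in digraphs. In \emph{FOCS}, 1999.

\bibitem{KP23} T.~Kociumaka and A.~Polak. Bellman-Ford is optimal for shortest hop-bounded
paths. In \emph{ESA}, 2023.

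\bibitem{MR22} V.~Manoharan and V.~Ramachandran. Near optimal bounds for replacement paths and
related problems in the CONGEST model. arXiv:2205.14797, 2022.

\bibitem{N14} D.~Nanongkai. Distributed approximation algorithms for weighted shortest paths. In
\emph{STOC}, 2014.

\bibitem{NN93} J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and
applications. \emph{SIAM Journal on Computing}, 22(4), 1993.

\bibitem{OSW18} J.~B. Orlin, K.~Subramani, and P.~Wojciechowski. Randomized algorithms for
finding the shortest negative cost cycle in networks. \emph{Discrete Applied Mathematics}, 236,
2018.

\bibitem{P00} D.~Peleg. \emph{Distributed Computing: A Locality-Sensitive Approach}. SIAM, 2000.

\bibitem{RW11} L.~Roditty and V.~Vassilevska Williams. Minimum weight cycles and triangles:
equivalences and algorithms. In \emph{FOCS}, 2011.

\bibitem{S83} J.~R. Stallings. Topology of finite graphs. \emph{Inventiones Mathematicae}, 71,
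1983.

\bibitem{T74} R.~E. Tarjan. A note on finding the bridges of a graph. \emph{Information
Processing Letters}, 2(6), 1974.

\bibitem{VXXZ24} V.~Vassilevska Williams, Z.~Xi, Y.~Xu, and U.~Zwick. All-hops shortest paths.
arXiv:2410.23617, 2024.

\end{thebibliography}

\end{document}
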